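# THE SMOOTHING DICHOTOMY FOR GENERAL SYMMETRIC ESTIMATORS WITH LONG-MEMORY MOVING-AVERAGE ERRORS: A LOGNORMAL THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract:** In random-design regression with errors driven by a long-memory moving average, the Nadaraya–Watson estimator follows either its limit law for independent data or a Hermite law, according to the amount of smoothing. We ask when this dichotomy is a property of the data and not just of the estimator. For smooth, symmetric, unimodal innovations and invertible filters with a dominant leading coefficient, the boundary is the lognormal tail. If the tails are lighter than lognormal, the entire sample, taken in random order, can be approximated in total variation by bounded signed mixtures of independent samples. The dichotomy then holds for every permutation-invariant estimator that has, under independence, a locally uniform limit law at a rate slower than $\sqrt n$. If the tails are heavier than lognormal, both statements fail for every such filter, even when all moments are finite. For lognormal tails they fail for some filters.

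**Key words and phrases:** Contiguity, long memory, moving averages, permutation-invariant estimators, random-design regression, smoothing dichotomy, Stein–Chen method.

## 1. Introduction

Let $\{\varepsilon_i\}_{i=-\infty}^\infty$ be independent copies of a random variable $\varepsilon$ with mean 0 and variance 1, and put

$$Z_i=\sum_{j=0}^\infty a_j\varepsilon_{i-j},\qquad a_0=1,\quad a_j=L_0(j)\,j^{-\beta},\quad j\ge1, \tag{1.1}$$

where $\beta\in(1/2,1)$ and $L_0$ is slowly varying. The covariances of $\{Z_i\}$ vary regularly with index $-\alpha$, where $\alpha=2\beta-1$. We observe $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with

$$Y_i=g(\mathbf X_i)+G(Z_i,\mathbf X_i). \tag{1.2}$$

The $\mathbf X_i\in\mathbb R^d$ are independent, identically distributed and independent of $\{Z_i\}$. The function $G$ is Borel measurable and $E\,G(Z,\mathbf x)=0$, where $Z=Z_0$.

Csörgő and Mielniczuk (1999, 2000), first for Gaussian sequences and then for moving averages, found that the Nadaraya–Watson estimator of $g$ has two regimes. With small bandwidths its limit is the same as for independent data. With large bandwidths the limit is a single Hermite variable times a deterministic function. At the boundary it is the sum of independent copies of the two. There are parallel results for kernel density estimators (Ho (1996), Wu and Mielniczuk (2002)), for dependent designs (Mielniczuk and Wu (2004), Kulik and Lorek (2011)) and for optimal rates (Yang (2001), Kulik and Raimondo (2009)).

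These limit theorems use the algebraic form of the estimator. Together they suggest a more general principle: once time order is ignored, a long-memory sample should look like an independent sample from a slightly and randomly perturbed distribution. If that were true in a strong enough sense, the dichotomy would extend at once to nonlinear estimators, data-driven tuning and non-normal limits.

We show that the principle depends on the tails of the innovations. Suppose that $\varepsilon$ has a density $\varphi=e^{-V}$ and that

$$\lambda=\lim_{x\to\infty}\frac{xV'(x)}{\log x}\in[0,\infty] \tag{1.3}$$

exists. Tails of lognormal type have $0<\lambda<\infty$. Lighter tails have $\lambda=\infty$ and heavier ones have $\lambda=0$. Throughout, $\varphi$ is smooth, symmetric and unimodal, the filter is invertible, and $\theta=\max_{j\ge1}|a_j|<1$.

For $\lambda=\infty$, Theorem 1 establishes the principle in total variation for the whole sample, extremes included. Theorem 2 deduces the dichotomy for all symmetric estimators that are regular under independence. Theorem 3 shows that both conclusions are false when $\lambda\log(1/\theta)<1$. Hence they hold for all admissible filters if and only if $\lambda=\infty$.

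The reason for the threshold is that an innovation of size $x$ produces one observation near $x$ and an echo near $\pm\theta x$. The echo lands where the sample is denser by a factor of about $\varphi(\theta x)/\varphi(x)=x^{\lambda\log(1/\theta)+o(1)}$. Around the largest observation there are about $1/x$ points per unit length, so its echo is visible if $\lambda\log(1/\theta)<1$. The main work is to show that for $\lambda=\infty$ the echoes at all levels are hidden simultaneously.

The closest earlier results concern other kinds of dependence. Neumann (1998) couples density estimators from weakly dependent and from independent data. De Bernardini, Gallesco and Popov (2018) bound the total variation distance between the empirical measures of an independent sample and of a Markov chain on a compact space whose transition density is uniformly close to the invariant one. Han and Niles-Weed (2024) prove contiguity to an identically distributed sample for shuffled independent observations, under a finite $\chi^2$-capacity condition. Exact signed mixture representations exist for all finite exchangeable sequences (Kerns and Székely (2006)), but their weights are in general unbounded in $n$.

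Our conditions on the innovations and the filter are stronger than those of Csörgő and Mielniczuk (2000), so their theorems are not special cases of ours. In exchange, the form of the estimator is unrestricted. Section 2 gives the conditions and two lemmas, Section 3 the results and Section 4 the proofs.

## 2. Preliminaries

The following two conditions are in force throughout.

$\mathbb C_1$: $V$ is even, infinitely differentiable and nondecreasing on $[0,\infty)$, each derivative $V^{(r)}$ with $r\ge2$ is bounded, $\liminf_{x\to\infty}xV'(x)>3$, and the limit (1.3) exists.

$\mathbb C_2$: $\theta<1$, and the coefficients of the power series $\sum_{k\ge0}c_kw^k=1/\sum_{j\ge0}a_jw^j$ satisfy $\sum_k|c_k|<\infty$.

After scaling, normal and logistic densities satisfy $\mathbb C_1$ with $\lambda=\infty$. So do densities proportional to $\exp\{-(1+x^2)^{\kappa/2}\}$, $0<\kappa\le2$. Student densities with more than two degrees of freedom have $\lambda=0$. Densities proportional to $\exp\{-\log^\kappa(e+x^2)\}$, $\kappa>1$, have all moments, with $\lambda=0$ for $\kappa<2$ and $\lambda=\infty$ for $\kappa>2$.

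Condition $\mathbb C_2$ holds for fractionally integrated noise. It also holds for

$$a_j=(1+j/M)^{-\beta},\qquad M>0. \tag{2.1}$$

Indeed, this sequence is log-convex, so $c_k\le0$ for $k\ge1$ by Kaluza (1928), and then $\sum_{k\ge1}|c_k|\le1$.

Put $W_i=Z_i-\varepsilon_i$. The density $f(z)=E\varphi(z-W_0)$ of $Z$ is positive and smooth. Both $f$ and the density $f_W$ of $W_0$ are even and unimodal, because symmetric unimodal laws are closed under convolution and weak limits.

Let $p=\lfloor1/\alpha\rfloor$. Fix $\alpha_0<\alpha$ with $(p+1)\alpha_0>1$, and put $\mathbb B_n=\{\xi\in\mathbb R^p:|\xi|\le n^{-\alpha_0/2}\}$. Fix also a smooth function $\chi:\mathbb R\to[1/2,3/2]$ with bounded derivative such that $\chi(x)=1+x$ for $|x|\le1/4$. For $\xi\in\mathbb R^p$ and bounded $v$, define probability densities by

$$f_\xi\propto f\,\chi\Big(\sum_{r=1}^p(-1)^r\xi_r\frac{f^{(r)}}f\Big),\qquad h_{n,\xi,v}\propto f_\xi\,e^{v/\sqrt n}, \tag{2.2}$$

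except that $f_\xi=f$ when $|\xi|>1$. Note that $f/3\le f_\xi\le3f$.

For the rest of this section let $\lambda=\infty$, so that all moments are finite. Define the Appell polynomials of $Z$ by $H_0=1$, $H_r'=H_{r-1}$ and $EH_r(Z)=0$ for $r\ge1$. For $m\alpha<1$, let $1/a_{n,m}$ be the standard deviation of $n^{-1}\sum_{i=1}^nH_m(Z_i)$. By Avram and Taqqu (1987) and Ho and Hsing (1997, Theorem 3.1 and Corollary 3.3), $a_{n,m}$ varies regularly with index $m\alpha/2$, and

$$\frac{a_{n,m}}n\sum_{i=1}^nH_m(Z_i)\xrightarrow{\mathcal D}Y_m^*,\qquad \frac{a_{n,m}}n\sum_{i=1}^nH_r(Z_i)\xrightarrow{P}0,\quad r>m. \tag{2.3}$$

Here $Y_m^*$ is the standardized Hermite variable of order $m$, which is normal only for $m=1$.

With $\mathbf H=(H_1,\dots,H_p)$, the random perturbation will be indexed by

$$\Xi=\Xi_n=\frac1n\sum_{i=1}^n\mathbf H(Z_i)+\frac{\Gamma}{\sqrt n}.$$

The auxiliary vector $\Gamma$ is independent of everything else and has density $\gamma(x)\propto(1+|x|^2)^{-2p-2}$ on $\mathbb R^p$.

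We write $\langle z\rangle=1+|z|$ and $\|U\|=(EU^2)^{1/2}$. Constants $C$ may change from place to place, but never depend on $n$, on $z$ or on running indices. A bound containing $K$ is asserted for every $K>0$, with $C$ depending on $K$.

**Lemma 1.** *If $\lambda=\infty$, then for every fixed $r$,*

$$E(\langle\varepsilon_{-j}\rangle^K\,|\,Z_0=z)\le C\langle z\rangle^K\ \ (j\ge0),\qquad |f'(z)|\le C\langle z\rangle f(z),\qquad |f^{(r)}(z)|\le C\langle z\rangle^Cf(z), \tag{2.4}$$

$$E\big[\varphi^2(z-W_0)\langle z-W_0\rangle^K\langle\varepsilon_{-j}\rangle^K\big]\le C\langle z\rangle^{-K}f(z)\quad(j\ge1), \tag{2.5}$$

$$f(z)\le C\langle z\rangle^{-K}f(z/2). \tag{2.6}$$

The next lemma is a weighted form of the expansion of Ho and Hsing (1996). Its proof uses martingale projections, as in Wu (2003).

**Lemma 2.** *If $\lambda=\infty$, then for $e=0,1$,*

$$\Big\|\frac1n\sum_{i=1}^n\varphi^{(e)}(z-W_i)-f_\Xi^{(e)}(z)\Big\|\le C\langle z\rangle^{-K}\sqrt{\frac{f(z)}n}.$$

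## 3. Results

Let $\mathbb Q_{n,\xi}$ be the conditional law, given $\Xi_n=\xi$, of a uniformly random permutation of $\mathbf Z=(Z_1,\dots,Z_n)$. We identify densities with their laws and write $\|\cdot\|_1$ for the total variation norm.

**Theorem 1.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold and $\lambda=\infty$. For every $\eta>0$ there are smooth, compactly supported functions $v_1,\dots,v_k$ and real Borel functions $\kappa_{n1},\dots,\kappa_{nk}$, bounded uniformly in $n$ and vanishing outside $\mathbb B_n$, such that*

$$\limsup_{n\to\infty}E\Big\|\mathbb Q_{n,\Xi_n}-\sum_{j=1}^k\kappa_{nj}(\Xi_n)\,h_{n,\Xi_n,v_j}^{\otimes n}\Big\|_1\le\eta .$$

The shuffled regression data arise from the shuffled $Z_i$ by attaching independent design points. So the same approximation holds for the data, whatever $g$, $G$ and the design distribution are.

The ratios $h_{n,\xi,v}^{\otimes n}/f_\xi^{\otimes n}$ have bounded second moments under $f_\xi^{\otimes n}$. Therefore, for symmetric events $\mathcal E_n$, which may also involve the design,

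$$\sup_{\xi\in\mathbb B_n}f_\xi^{\otimes n}(\mathcal E_n)\to0\quad\text{implies}\quad P(\mathcal E_n)\to0. \tag{3.1}$$

Contiguity of this kind transfers consistency and rates. Theorem 1 also transfers limit laws, as we now explain.

Fix $\mathbf x_1,\dots,\mathbf x_l$ with $EG^2(Z,\mathbf x_j)<\infty$. If the $Z_i$ in (1.2) had density $h$, the regression function would be $g_h(\mathbf x)=g(\mathbf x)+\int G(z,\mathbf x)h(z)\,dz$. Let $s_n\to\infty$ with $s_n=o(\sqrt n)$. Call an estimator $\widetilde g_n$ *regular with rate $s_n$ and limit $\mathbf T$* if it is a symmetric function of the $n$ observations and

$$s_n\big(\widetilde g_n(\mathbf x_j)-g_{h_n}(\mathbf x_j)\big)_{j=1}^l\xrightarrow{\mathcal D}\mathbf T$$

whenever $Z_1,\dots,Z_n$ are *independent* with density $h_n=h_{n,\xi_n,v}$, for any $\xi_n\in\mathbb B_n$ and any smooth, compactly supported $v$.

This condition involves independent data only. Since $h_n\le Cf$ and $h_n\to f$, it can be checked for undersmoothed kernel estimators by the usual bias expansion and Lindeberg's theorem.

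Put

$$\mathbf J_r=\Big((-1)^r\int G(z,\mathbf x_j)f^{(r)}(z)\,dz\Big)_{j=1}^l .$$

Let $m\le\infty$ be the first $r\ge1$ with $\mathbf J_r\ne\mathbf 0$. This is the smallest power rank, in the sense of Ho and Hsing (1997), of the functions $G(\cdot,\mathbf x_j)$.

**Theorem 2.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold, $\lambda=\infty$, and $\widetilde g_n$ is regular with rate $s_n$ and limit $\mathbf T$. In the model (1.1)–(1.2), put $\mathbf R_n=(\widetilde g_n(\mathbf x_j)-g(\mathbf x_j))_{j=1}^l$.*

(i) *If $m\alpha<1$ and $s_n/a_{n,m}\to\infty$, then $a_{n,m}\mathbf R_n\xrightarrow{\mathcal D}Y_m^*\mathbf J_m$.*

(ii) *If $m\alpha<1$ and $s_n/a_{n,m}\to0$, or if $m\alpha>1$, then $s_n\mathbf R_n\xrightarrow{\mathcal D}\mathbf T$.*

(iii) *If $m\alpha<1$ and $s_n/a_{n,m}\to b\in(0,\infty)$, then $s_n\mathbf R_n\xrightarrow{\mathcal D}\mathbf T+bY_m^*\mathbf J_m$, where $\mathbf T$ and $Y_m^*$ are independent.*

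We now turn to the other side of the threshold.

**Theorem 3.** *Suppose that $\mathbb C_1$ and $\mathbb C_2$ hold and $\lambda\log(1/\theta)<1$. There are symmetric Borel sets $\mathcal E_n\subset\mathbb R^n$ such that, for every constant $C_0$,*

$$P\{\mathbf Z\in\mathcal E_n\}\to1\qquad\text{and}\qquad\sup_{h\le C_0f}h^{\otimes n}(\mathcal E_n)\to0,$$

*the supremum being over probability densities. If $G(z,\mathbf x)=z$, $g$ is bounded and $\widetilde g_n$ is regular, then $\widetilde g_n+I\{(Y_1,\dots,Y_n)\in\mathcal E_n\}$ is regular with the same rate and limit. Under (1.1), the difference of the two estimators tends to 1 in probability.*

For power tails and summable filters, echoes of large innovations are familiar from Davis and Resnick (1985). Theorem 3 shows that they remain detectable far beyond power tails. In particular, no moment condition can replace $\lambda=\infty$ in Theorem 2.

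**Corollary.** *Fix $\beta$ and an innovation law satisfying $\mathbb C_1$. The conclusions of Theorem 2 hold for all filters satisfying $\mathbb C_2$, all $g$ and $G$, and all regular estimators if and only if $\lambda=\infty$.*

For an individual filter, the case $0<\lambda<\infty$ with $\lambda\log(1/\theta)\ge1$ is not decided here.

For additive errors and $\alpha>1/2$, it is often enough to study independent data with the single error density $f$.

**Proposition.** *Assume the conditions of Theorem 1, $G(z,\mathbf x)=z$ and $\alpha>1/2$.*

(i) *Let $\mathcal E_n$ be symmetric events that are invariant under adding one constant to all responses. If their probabilities tend to 0 for independent errors with density $f$, they do so under (1.1).*

(ii) *Let $\widetilde g_n$ be symmetric and commute with adding a constant to the responses. Suppose that, for independent errors with density $f$, $s_n\mathbf R_n\xrightarrow{\mathcal D}\mathbf T$ and $s_n\mathbf R_n$ differs by $o_P(1)$ from a function of the observations with $\mathbf X_i\in U_n$, where $P\{\mathbf X_1\in U_n\}\to0$. Then $\widetilde g_n$ is regular.*

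Part (i) applies to the leave-one-out cross-validated bandwidth. Whenever it is asymptotically equivalent to a deterministic sequence under independence, it remains so under (1.1).

Part (ii) applies to isotonic regression at an interior point where $g'$ and the design density are positive and continuous. Under independence this estimator is asymptotically local and has a scaled Chernoff limit at rate $n^{1/3}$ (Brunk (1970), Wright (1981)). Its limit is therefore unchanged for $\alpha>2/3$ and normal for $1/2<\alpha<2/3$. If $\alpha=2/3$ and $L_0$ has a finite nonzero limit, it is the convolution of the two.

## 4. Proofs

Until the proof of Theorem 3 we assume $\lambda=\infty$. Let $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$ and $\mathcal P_i=E(\cdot\,|\mathcal F_i)-E(\cdot\,|\mathcal F_{i-1})$.

**Proof of Lemma 1.** Integrating $V'$ from $tx$ to $x$ gives, for each fixed $t\in(0,1)$,

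$$\varphi(x)\le C\langle x\rangle^{-K}\varphi(tx). \tag{4.1}$$

Also $f(z)\ge P\{|W_0|\le1\}\,\varphi(\langle z\rangle)$. Hence

$$f(z)\ge e^{-C\langle z\rangle^2},\qquad\text{and}\qquad\varphi(x)\le C\langle x\rangle^{-K}f(z)\quad\text{if }|x|\ge2\langle z\rangle. \tag{4.2}$$

Expectations given $Z_0=z$ are computed by setting $\varepsilon_0=z-W_0$ and weighting by $\varphi(z-W_0)/f(z)$. Splitting at $|\varepsilon_{-j}|=2\langle z\rangle$ and using (4.2) proves the first bound in (2.4). The other two follow because $|\varphi'(x)|\le C\langle x\rangle\varphi(x)$ and $|\varphi^{(r)}(x)|\le C\langle x\rangle^C\varphi(x)$.

Put $\delta=\alpha_0/24$. We claim that for large $z>0$,

$$P\{|\varepsilon_0|\le z^\delta\,|\,Z_0=z\}\le Cz^{-K}. \tag{4.3}$$

Let $\Omega_j=\{|\varepsilon_{-j}|>(zj)^{2\delta}\}$, $j\ge1$. The event that $|\varepsilon_0|\le z^\delta$ and no $\Omega_j$ occurs contributes to $f(z)$ at most

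$$\varphi(0)\,P\Big\{\sum_{j\ge1}a_j\varepsilon_{-j}I(\Omega_j^c)\ge z/2\Big\}.$$

The terms with $j\le\sqrt z$ add up to at most $z^{1/2+3\delta}\le z/4$. The others are independent, symmetric and bounded, and the sum of the squared bounds is at most $Cz^{6\delta-\alpha_0/2}=Cz^{-\alpha_0/4}$. By Hoeffding's inequality and (4.2), the contribution is at most $C\exp(-z^{2+\alpha_0/4}/C)\le Cz^{-K}f(z)$.

Next fix $j$ and put $U=W_0-a_j\varepsilon_{-j}$. If $|x|>(zj)^{2\delta}$ and $|z-U-a_jx|\le z^\delta$, then

$$\langle z-U\rangle\le\theta|x|+|x|^{1/2}+1\le(1+\theta)|x|/2 .$$

So $\varphi(x)\le C|x|^{-K}\varphi(\langle z-U\rangle)$ by (4.1). Integrating over $x$ shows that $\Omega_j\cap\{|\varepsilon_0|\le z^\delta\}$ contributes at most $C(zj)^{-K}E\varphi(\langle z-U\rangle)$ to $f(z)$. Since $P\{|\varepsilon|\le1\}\,E\varphi(\langle z-U\rangle)\le f(z)$, summation over $j$ proves (4.3).

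By (4.3) and symmetry, $E(\varphi^2(\varepsilon_0)\,|\,Z_0=z)\le C\langle z\rangle^{-K}$. Now (2.5) follows from (2.4) and the conditional Cauchy–Schwarz inequality.

Finally, (4.3) and the unimodality of $f_W$ give, for large $z$,

$$f(z)\le4\int_{z^\delta}^\infty\varphi(x)f_W(z-x)\,dx .$$

By (4.2), the range $x>4z$ contributes at most $Cz^{-K}f(z)$. For $z^\delta<x\le4z$, (4.1) gives

$$\varphi(x)\le Cz^{-K}\int_{x/16}^{x/8}\varphi(x-t)\,dt\le Cz^{-K}\int_0^{z/2}\varphi(x-t)\,dt .$$

This range therefore contributes at most $Cz^{-K}\int_0^{z/2}f(z-t)\,dt\le Cz^{1-K}f(z/2)$, which proves (2.6). ∎

**Proof of Lemma 2.** We have $|\chi(x)-1-x|\le C|x|^{p+1}$ and $|\chi'(x)-1|\le C|x|^p$. With $\xi_0=1$, (2.4) then yields

$$\Big|f_\xi^{(e)}(z)-\sum_{r=0}^p(-1)^r\xi_rf^{(r+e)}(z)\Big|\le C|\xi|^{p+1}\langle z\rangle^Cf(z),\qquad e=0,1. \tag{4.4}$$

Every $L^q$ norm of $\mathcal P_tH_r(Z_i)$ is at most $C|a_{i-t}|$. For any $\alpha_1<\alpha$, Burkholder's inequality thus bounds the squared $L^{2p+2}$ norm of $\sum_{i=1}^nH_r(Z_i)$ by

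$$C\sum_{t\le n}\Big(\sum_{i=\max(t,1)}^n|a_{i-t}|\Big)^2\le Cn^{2-\alpha_1}.$$

Consequently,

$$\big\|\,|\Xi|^{p+1}\big\|\le Cn^{-1/2}\qquad\text{and}\qquad P\{\Xi\in\mathbb B_n\}\to1. \tag{4.5}$$

Put $b=\langle z\rangle^{-K}\sqrt{f(z)}$, $\overline H_r(w)=EH_r(w+\varepsilon)$ and

$$\psi(w)=\varphi^{(e)}(z-w)-\sum_{r=0}^p(-1)^rf^{(r+e)}(z)\overline H_r(w).$$

Then $E\psi^{(s)}(W_0)=0$ for $0\le s\le p$. The variables $H_r(Z_i)-\overline H_r(W_i)$ are martingale differences, and $\langle z\rangle^Cf(z)\le Cb$ by (2.6). By (4.4) and (4.5), it therefore suffices to prove $\|\sum_{i=1}^n\psi(W_i)\|\le Cb\sqrt n$. This in turn follows from $\sum_{k\ge1}\|\mathcal P_{-k}\psi(W_0)\|\le Cb$, which we now show.

Let $W=W_0$, and obtain $W'$ from $W$ by replacing $\varepsilon_{-k}$ with an independent copy $\varepsilon'$. For $\phi=\psi^{(s)}$, $s\le p$, consider

$$\mathcal T=\phi(W)-\phi(W')-a_k\varepsilon_{-k}\phi'(W')+a_k\varepsilon'\phi'(W).$$

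Put $t=|a_k|(|\varepsilon_{-k}|+|\varepsilon'|)$, $x=z-W$ and $x'=z-W'$. The part of $\mathcal T$ that comes from $\varphi$ is bounded in absolute value by $Ct^2\langle x\rangle^C\langle x'\rangle^C[\varphi(x)+\varphi(x')]$. If $t\langle x\rangle\le1$, this follows from Taylor's formula, because $\varphi$ varies by a bounded factor between $x$ and $x'$. Otherwise each of the four terms obeys the bound separately. The polynomial part is handled by Taylor's formula. Hence $\|\mathcal T\|\le Ca_k^2b$ by (2.5).

Now $E(\mathcal T|\mathcal F_{-k})=\mathcal P_{-k}\phi(W)-a_k\varepsilon_{-k}E(\phi'(W)|\mathcal F_{-k-1})$. The numbers $\tau_s(k)=\|E(\psi^{(s)}(W)|\mathcal F_{-k})\|$ are nonincreasing in $k$, and so

$$\|\mathcal P_{-k}\psi^{(s)}(W)\|\le|a_k|\,\tau_{s+1}(k)+Ca_k^2b . \tag{4.6}$$

Summing squares gives $\tau_s(k)\le Ck^{-\alpha_0/2}\tau_{s+1}(k)+Cbk^{-1/2}$ for $s\le p$. Since $\tau_{p+1}(k)\le Cb$, we get $\tau_1(k)\le Cb(k^{-p\alpha_0/2}+k^{-1/2})$. As $(p+1)\alpha_0>1$, the bounds (4.6) with $s=0$ sum to at most $Cb$. ∎

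Theorem 1 needs four more lemmas. Lemma 3 concerns moving a single observation, and Lemma 4 uses it to reduce the sample to a countable histogram. Lemma 5 bounds the effect of adding a point to that histogram. Lemma 6 uses this bound to remove the echoes of an extreme observation.

Put $\Lambda(x,t)=\varphi(x+t)/\varphi(x)$. Boundedness of $V''$ gives

$$\Lambda^2(x,t)\varphi(x)\le e^{Ct^2}\varphi(x+2t). \tag{4.7}$$

Hence, for $t$ in any bounded set,

$$E\Lambda(\varepsilon,t)=1,\quad\|\Lambda(\varepsilon,t)\|\le e^{Ct^2},\quad\|\Lambda(\varepsilon,t)-1\|\le C|t|,\quad\|\partial_t\Lambda(\varepsilon,t)\|\le C. \tag{4.8}$$

Let $\mathbf Z^{i\to z}$ denote $\mathbf Z$ with $Z_i$ replaced by $z$. This replacement adds $c_k(z-Z_i)$ to $\varepsilon_{i+k}$. Define

$$M_i(z)=\prod_{k=0}^{n-i}\Lambda\big(\varepsilon_{i+k},c_k(z-Z_i)\big),\qquad\rho_i(z)=M_i(z)\,\frac{\gamma\big(\Gamma-n^{-1/2}[\mathbf H(z)-\mathbf H(Z_i)]\big)}{\gamma(\Gamma)}.$$

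Given $\mathcal F_0$, the pair $(\Xi,\mathbf Z)$ has a positive density, and $\rho_i(z)$ is the ratio of its values at $(\Xi,\mathbf Z^{i\to z})$ and $(\Xi,\mathbf Z)$. So for every bounded $\Phi$ and every interval $R$ of length $|R|$,

$$E\,\Phi(\Xi,\mathbf Z)=\frac1{|R|}E\Big[I\{Z_i\in R\}\int\rho_i(z)\,\Phi(\Xi,\mathbf Z^{i\to z})\,dz\Big]. \tag{4.9}$$

This is an identity of the type used for Gibbs processes by Nguyen and Zessin (1979).

The points $\pm\sqrt k$, $k=0,1,\dots$, divide $\mathbb R$ into half-open intervals, which we call *blocks*. By (2.4), $f$ varies by a bounded factor over any fixed number of consecutive blocks. For an interval $A$ write $\langle A\rangle=\sup_{z\in A}\langle z\rangle$. Put

$$S_R(z)=\frac1{n|R|f_\Xi(z)}\sum_{i=1}^nI\{Z_i\in R\}\rho_i(z).$$

**Lemma 3.** *If $R$ lies in a block and $z$ is in the same or an adjacent block, then*

$$\|I\{Z_i\in R\}\rho_i(z)\|\le C\langle z\rangle^C\sqrt{|R|f(z)},\qquad\|S_R(z)-1\|+\|S_R'(z)\|\le\frac{C\langle z\rangle^C}{\sqrt{n|R|f(z)}}.$$

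**Proof.** Primes denote derivatives in $z$. Let $\zeta_i=I\{Z_i\in R\}\varphi(z-W_i)/\varphi(\varepsilon_i)$, so that $E(\zeta_i|\mathcal F_{i-1})=|R|\varphi(z-W_i)$. By (4.7) and (2.4),

$$\|\zeta_i\|^2+\|\zeta_i'\|^2\le C\int_RE\big[\langle z-W_0\rangle^2\varphi(2z-y-W_0)\big]dy\le C\langle z\rangle^2|R|f(z)=:\sigma^2 .$$

With $\Lambda_{ik}=\Lambda(\varepsilon_{i+k},c_k(z-Z_i))$, write

$$I\{Z_i\in R\}M_i(z)-|R|\varphi(z-W_i)=\sum_{k=0}^{n-i}d_{ik},$$

where $d_{i0}=\mathcal P_i\zeta_i$ and $d_{ik}=\zeta_i\Lambda_{i1}\cdots\Lambda_{i,k-1}(\Lambda_{ik}-1)$ for $k\ge1$.

Given $\mathcal F_i$, the $\Lambda_{ik}$ with $k\ge1$ are independent. So (4.8), the product rule and $\sum|c_k|<\infty$ give $\|d_{ik}\|+\|d_{ik}'\|\le C|c_k|\sigma$. For fixed $k$, both $d_{ik}$ and $d_{ik}'$ are martingale differences in $i$. Therefore $\sum_{i,k}d_{ik}$ and its derivative have norm at most $C\sigma\sqrt n$.

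We have $\gamma(x-u)/\gamma(x)\le(1+|u|)^C$, and $\nabla\log\gamma$ is bounded. Thus on $\{Z_i\in R\}$ both $\rho_i/M_i-1$ and its derivative are bounded by $C\langle z\rangle^Cn^{-1/2}$. The assertions now follow from Lemma 2 and the bound $|f_\Xi'|\le C\langle z\rangle^Cf_\Xi$. ∎

Let $\mu$ be the law with density $f_\Xi$, and let $L$ be the density of $\mathbb Q_{n,\Xi}$ with respect to $\mu^n$. Norms of functions on $\mathbb R^n$ refer to $\mu^n$. For a family $\mathcal R$ of disjoint intervals, let $\pi_{\mathcal R}$ collapse each of them to a point and leave all other points unchanged. Let $L_{\mathcal R}$ be the conditional expectation of $L$ under $\mu^n$ given $\pi_{\mathcal R}(z_1),\dots,\pi_{\mathcal R}(z_n)$.

**Lemma 4.** *For every $\eta>0$ there is a partition $\mathcal A$ of the blocks into intervals, not depending on $n$, such that $|A|\ge\langle A\rangle^{-C}/C$ for all $A\in\mathcal A$ and $E\|L-L_{\mathcal A}\|_1\le\eta$ for all $n$. Here $C$ may depend on $\eta$.*

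**Proof.** Suppose that each member of $\mathcal R$ lies in a member of $\mathcal R'$, that each member of $\mathcal R'$ lies in a block, and that each block $Q$ contains some $R_Q\in\mathcal R$. We first show that

$$\big(E\|L_{\mathcal R}-L_{\mathcal R'}\|_1\big)^2\le C\sum_Q\frac{\langle Q\rangle^C}{|R_Q|}\sum_{A\in\mathcal R',\,A\subset Q}|A|^2 . \tag{4.10}$$

Let $F=\sqrt{L_{\mathcal R}}$, and let $\overline F$ be its conditional expectation given all the $\pi_{\mathcal R'}(z_i)$. Then

$$\|L_{\mathcal R}-L_{\mathcal R'}\|_1\le2\|F^2-\overline F^2\|_1\le4\|F-\overline F\|_2 .$$

The coordinates remain independent under this conditioning. The Efron–Stein inequality (Steele (1986)) and the symmetry of $F$ give

$$\|F-\overline F\|_2^2\le\sum_{A\in\mathcal R'}\frac n{2\mu(A)}\int_A\int_A\int[F(z,\mathbf u)-F(z',\mathbf u)]^2\,\mu^{n-1}(d\mathbf u)\,\mu(dz)\,\mu(dz'). \tag{4.11}$$

Define $\widetilde L$ like $L_{\mathcal R}$, but without collapsing the first coordinate. Since $(\sqrt a-\sqrt b)^2$ is jointly convex, the right side of (4.11) does not decrease if $F$ is replaced by $\widetilde L^{1/2}$.

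Let $A\subset Q$ and $R=R_Q$. Obtain $\mathbf U$ from $(\pi_{\mathcal R}(Z_i))_{i\le n}$ by deleting one entry equal to $\pi_{\mathcal R}(R)$, or any entry if there is none, and shuffling the rest. For every $i$ with $Z_i\in R$, deleting the $i$th entry gives the same unordered result. Averaging (4.9) over $i$ therefore shows that, for almost every $z$ and all bounded symmetric functions $\psi$ of $n-1$ collapsed coordinates,

$$\int\psi(\mathbf u)\widetilde L(z,\mathbf u)\,\mu^{n-1}(d\mathbf u)=E[S_R(z)\psi(\mathbf U)\,|\,\Xi].$$

Hellinger distance does not increase under a measurable map. So the innermost integral in (4.11), with $\widetilde L^{1/2}$ in place of $F$, is at most

$$E\big[(\sqrt{S_R(z)}-\sqrt{S_R(z')})^2\,\big|\,\Xi\big].$$

For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le|a-b|(|a-1|+|b-1|)$, as is seen by treating $a+b\ge1$ and $a+b<1$ separately. By Lemma 3, the mean of the last display is then at most $C|A|\langle Q\rangle^C/(n|R|f(z))$. Since $f/3\le f_\Xi\le3f$, (4.10) follows.

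Now choose $R_Q$ at one end of each block, with $|R_Q|=\delta\langle Q\rangle^{-C_1}\le|Q|/2$, where $C_1$ is large and $\delta$ is small. Let $\mathcal R_k$ consist of nested subintervals of the $R_Q$ of lengths $2^{-k}|R_Q|$. By (4.10),

$$E\|L_{\mathcal R_{k+1}}-L_{\mathcal R_k}\|_1\le C\sqrt{2^{-k}\delta}.$$

For fixed $n$, martingale convergence gives $L_{\mathcal R_k}\to L$ in $L^1$. Hence $E\|L-L_{\mathcal R_0}\|_1\le C\sqrt\delta$.

Let $\mathcal A$ consist of the $R_Q$ together with a division of each $Q\setminus R_Q$ into intervals of lengths between $|R_Q|^2/2$ and $|R_Q|^2$. Then $\sum_{A\subset Q}|A|^2\le2|R_Q|^2$, and (4.10) gives $E\|L_{\mathcal R_0}-L_{\mathcal A}\|_1\le C\sqrt\delta$. Take $\delta$ small. ∎

Fix such a partition and call its members *cells*. Constants may now depend on $\mathcal A$. Note that $\sum_A\langle A\rangle^{-K}<\infty$ for large $K$. Let $[z]$ be the cell containing $z$, and put $O=[0]$, $q_A=P\{Z\in A\}$ and $\mu_A=\mu(A)$. Let $\mathbf N=(N_A)_{A\in\mathcal A}$ be the vector of cell counts of $\mathbf Z$, and $\mathbf e_A$ the unit vectors. Subtracting conditional means and using Lemma 2 gives

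$$\|N_A/n-\mu_A\|\le C\sqrt{q_A/n}. \tag{4.12}$$

Let $\{\varepsilon_i'\}$ be an independent copy of $\{\varepsilon_i\}$, and put $\omega_i=\varepsilon_i'-\varepsilon_i$. Below, $\Psi$ is any Borel function of $\xi$ and of a finitely supported integer vector, with $|\Psi|\le1$.

**Lemma 5.** *For each cell $B$ there is a random variable $D_B\ge0$ with $\|D_B\|\le C\langle B\rangle^C/\sqrt{nq_B}$ and the following property. Let $1\le i\le n$, $\ell\ge1$ and $J=\{i,\dots,\min(i+\ell,n)\}$. If the event $\mathcal E$ and the integer vector $\mathbf v$ are determined by $\omega_i$ and $(Z_j)_{j\in J}$, then*

$$\Big|E\,I(\mathcal E)\big[\Psi(\Xi,\mathbf N+\mathbf v+\mathbf e_B-\mathbf e_O)-\Psi(\Xi,\mathbf N+\mathbf v)\big]\Big|\le E[I(\mathcal E)D_B]+\frac{C\ell\langle B\rangle^C}n\sqrt{\frac{P(\mathcal E)}{q_B}}.$$

**Proof.** Join $O$ to $B$ by a chain of at most $C\langle B\rangle^2$ cells lying between them, with consecutive cells in the same or adjacent blocks. By unimodality, each cell of the chain has probability at least $\langle B\rangle^{-C}q_B/C$. By telescoping, it suffices to treat a shift by $\mathbf e_{R'}-\mathbf e_R$ for consecutive cells $R,R'$.

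Given $\mathcal F_0$, the density of $(\Xi,\mathbf Z,\omega_i)$ is that of $(\Xi,\mathbf Z)$ times $\varphi(\varepsilon_i+\omega_i)$. So (4.9), applied at site $j$, extends to functions that also depend on $\omega_i$, provided that $\rho_j(z)$ is multiplied by $\Lambda(\varepsilon_i',c_{i-j}(z-Z_j))$. Here $c_k=0$ for $k<0$. Put

$$t_j=\frac{I\{Z_j\in R\}}{|R|}\int_{R'}\rho_j(z)\,dz,$$

and define $t_j^*$ in the same way with the extra factor included. For $j\notin J$, moving $Z_j$ changes neither $\mathcal E$ nor $\mathbf v$. Hence

$$E\Big[I(\mathcal E)\frac{I\{Z_j\in R'\}}{n\mu_{R'}}\Psi(\Xi,\mathbf N+\mathbf v)\Big]=E\Big[I(\mathcal E)\frac{t_j^*}{n\mu_{R'}}\Psi(\Xi,\mathbf N+\mathbf v+\mathbf e_{R'}-\mathbf e_R)\Big].$$

Sum over $j\notin J$. The effect of the shift is then at most the integral over $\mathcal E$ of

$$\Big|\frac{N_{R'}}{n\mu_{R'}}-1\Big|+\Big|\frac{\sum_{j=1}^nt_j}{n\mu_{R'}}-1\Big|+\frac3{nq_{R'}}\Big[\sum_{j\in J}\big(I\{Z_j\in R'\}+t_j\big)+\sum_{j\notin J}|t_j^*-t_j|\Big].$$

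Let $D_B$ be the sum of the first two terms along the chain. The second term is at most $C|R'|^{-1}\int_{R'}|S_R(z)-1|\,dz$, so the bound on $\|D_B\|$ follows from (4.12) and Lemma 3.

By Lemma 3 and (4.8), $\|t_j\|\le C\langle B\rangle^C\sqrt{q_{R'}}$ and $\|t_j^*-t_j\|\le C|c_{i-j}|\langle B\rangle^C\sqrt{q_{R'}}$. Apply the Cauchy–Schwarz inequality to the third term. ∎

**Lemma 6.** *For every cell $A$,*

$$\big|E\big[N_A\Psi(\Xi,\mathbf N-\mathbf e_A+\mathbf e_O)-n\mu_A\Psi(\Xi,\mathbf N)\big]\big|\le C\langle A\rangle^{-K}\sqrt{nq_A}.$$

**Proof.** We resample $\varepsilon_i$ and cut off the effect of this change at a finite lag. Put $\ell(\omega)=\lceil\langle\omega\rangle^{2/\alpha_0}\rceil$ and $Z_{ik}'=Z_{i+k}+a_k\omega_i$. Obtain $\mathbf Z^{(i)}$ from $\mathbf Z$ by replacing $Z_{i+k}$ with $Z_{ik}'$ for $0\le k\le\ell_i:=\min(\ell(\omega_i),n-i)$. Compute $\mathbf N^{(i)}$ and $\Xi^{(i)}$ from $\mathbf Z^{(i)}$ and the same $\Gamma$. We compare both terms of the lemma with

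$$\Sigma=\sum_{i=1}^nE\big[I\{Z_i\in A\}\Psi(\Xi^{(i)},\mathbf N^{(i)})\big].$$

*Step 1: comparison with the second term.* The innovations of $\mathbf Z^{(i)}$ are $\varepsilon_i'$ at time $i$ and $\varepsilon_{i+k}+b_k(\omega_i)$ for $k\ge1$, where

$$b_k(\omega)=\omega\sum_{j=0}^{\min(k,\ell(\omega))}c_{k-j}a_j=-\omega\sum_{\ell(\omega)<j\le k}c_{k-j}a_j .$$

The second expression and Young's inequality give $\sum_kb_k^2(\omega)\le C\omega^2\ell(\omega)^{-\alpha_0}\le C$. The first gives $|b_k(\omega)|\le C\langle\omega\rangle^C\,\overline c_k$, where $\overline c_k=\sum_{j=0}^k|c_{k-j}|(j+1)^{-2}$ is summable.

Each $b_k$ is odd. Therefore swapping $\varepsilon_i$ with $\varepsilon_i'$ and adding $b_k(\omega_i)$ to $\varepsilon_{i+k}$, $1\le k\le n-i$, is an involution that preserves Lebesgue measure. Change variables by this map and integrate out $\varepsilon_i'=z-W_i$. This gives

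$$\Sigma=E\Big[\Psi(\Xi,\mathbf N)\int_A\sum_{i=1}^n\varphi(z-W_i)\prod_{k=1}^{n-i}\Lambda\big(\varepsilon_{i+k},b_k(z-Z_i)\big)\,dz\Big].$$

Expand the product into martingale differences as in Lemma 3. By (4.8) and (2.5), the difference at lag $k$ has norm at most

$$C\,\overline c_k\,\|\varphi(z-W_0)\langle z-Z_0\rangle^C\|\le C\,\overline c_k\langle z\rangle^{-K}\sqrt{f(z)} .$$

Together with Lemma 2, this yields $|\Sigma-E[n\mu_A\Psi(\Xi,\mathbf N)]|\le C\langle A\rangle^{-K}\sqrt{nq_A}$.

*Step 2: restoring $\Xi$.* Given both innovation sequences, replacing $\Xi^{(i)}$ by $\Xi$ translates $\Gamma$ by at most

$$n^{-1/2}\sum_{k\le\ell(\omega_i)}|\mathbf H(Z_{ik}')-\mathbf H(Z_{i+k})| .$$

The sum has a finite fourth moment, and $\|\gamma-\gamma(\cdot-u)\|_1\le C|u|$. By Hölder's inequality, the replacement changes $\Sigma$ by at most $C\sqrt n\,q_A^{3/4}\le C\langle A\rangle^{-K}\sqrt{nq_A}$.

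*Step 3: restoring the counts.* On $\{Z_i\in A\}$,

$$\mathbf N^{(i)}-(\mathbf N-\mathbf e_A+\mathbf e_O)=\sum_{k=0}^{\ell_i}(\mathbf e_{[Z_{ik}']}-\mathbf e_O)-\sum_{k=1}^{\ell_i}(\mathbf e_{[Z_{i+k}]}-\mathbf e_O).$$

We remove these terms one at a time by Lemma 5. Fix $\ell$, $k\le\ell$ and a cell $B$. Let $U_i$ denote either $Z_{ik}'$ with $k\ge0$, or $Z_{i+k}$ with $k\ge1$. Put

$$\mathcal E_i=\{Z_i\in A,\ U_i\in B,\ \ell(\omega_i)=\ell\},\qquad P_*=P(\mathcal E_i),\qquad\overline I=\frac1n\sum_{i=1}^{n-k}I(\mathcal E_i).$$

Let $n\Delta$ be the sum over $i$ of the absolute errors made in removing this term on $\mathcal E_i$. Then

$$\Delta\le2P_*\qquad\text{and}\qquad\Delta\le E(\overline ID_B)+C\ell\langle B\rangle^Cn^{-1}\sqrt{P_*/q_B}.$$

We have $\overline I\le N_A/n$ and $\overline I\le n^{-1}\sum_iI\{U_i\in B\}$. The variables $I\{U_i\in B\}-I\{Z_{i+k}\in B\}$ are centered and uncorrelated at lags above $k$. So, with $q=\min(q_A,q_B)$, (4.12) gives $\|(\overline I-3q)^+\|\le C\ell\sqrt{q/n}$. Also $\|\min(\overline I,3q)\|^2\le3qP_*$ and $P_*\le q$. Hence

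$$\Delta\le C\ell\langle B\rangle^C\Big[\sqrt{\frac{qP_*}{nq_B}}+\min\Big(P_*,\frac1n\sqrt{\frac q{q_B}}\Big)\Big]\le C\ell\langle B\rangle^C\sqrt{\frac{q_A}n}\Big(\frac{P_*}{\sqrt{q_Aq_B}}\Big)^{1/2},$$

where the minimum was bounded by the geometric mean. The lemma follows by summing over $\ell$, $k$ and $B$, once we show that

$$P_*\le C\big(\ell\langle A\rangle\langle B\rangle\big)^{-K}\sqrt{q_Aq_B}. \tag{4.13}$$

Write $U_i=\varepsilon^*+W^*$, where $\varepsilon^*$ is the latest innovation in $U_i$. It is independent of $(Z_i,W^*)$, and $W^*$ has the law of $W_0$. By the Cauchy–Schwarz inequality and (2.5),

$$P_*\le\int_BE\big[I\{Z_i\in A\}\varphi(z-W^*)\big]dz\le C\langle B\rangle^{-K}\sqrt{q_Aq_B}.$$

If $\langle B\rangle<\langle A\rangle/4$, we use instead $P_*\le q_A$ and $q_A\le C\langle A\rangle^{-K}q_B$, which follows from (2.6). In either case,

$$P_*\le C(\langle A\rangle\langle B\rangle)^{-K'}\sqrt{q_Aq_B}\qquad\text{for every }K' .$$

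On the other hand, (2.4) and Markov's inequality give

$$P_*^2\le q_B\,P\{Z_i\in A,\ \ell(\omega_i)=\ell\}\le C\ell^{-4K}\langle A\rangle^{8K/\alpha_0}q_Aq_B .$$

The geometric mean of these two bounds on $P_*$, with $K'$ large, is (4.13). ∎

**Proof of Theorem 1.** Take $\mathcal A$ from Lemma 4. We first treat the remote cells by the method of Chen (1975).

For $\nu>0$ and any set $\mathcal S$ of nonnegative integers, the equation

$$\nu u(j+1)-ju(j)=I\{j\in\mathcal S\}-\mathrm{Po}_\nu(\mathcal S)$$

has a solution with $|u|\le2\nu^{-1/2}$ (Barbour, Holst and Janson (1992, Lemma 1.1.1)). Let $A\ne O$ and $\nu=n\mu_A$, and let $\mathcal S$ depend on $\Xi$ and $(N_B)_{B\ne A,O}$. Apply Lemma 6 to a constant multiple of $u(N_A+1)$. This gives

$$E\big\|\mathcal L\big(N_A\,|\,\Xi,(N_B)_{B\ne A,O}\big)-\mathrm{Po}_{n\mu_A}\big\|_1\le C\langle A\rangle^{-K}.$$

Let $\mathcal A_\infty$ be the set of cells with $\langle A\rangle>x_0$, and let $\mathcal B$ be the finite set of remaining cells other than $O$. Replace the counts in $\mathcal A_\infty$ one at a time. Given $\Xi$ and $\mathbf N_{\mathcal B}=(N_B)_{B\in\mathcal B}$, their joint law is then within expected distance $C\sum_{A\in\mathcal A_\infty}\langle A\rangle^{-K}$ of the product of the laws $\mathrm{Po}_{n\mu_A}$.

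Put $\mu_\infty=\sum_{A\in\mathcal A_\infty}\mu_A$, $\mu_*=\mu_O+\mu_\infty$ and $n_*=n-\sum_{B\in\mathcal B}N_B$. Under $\mu^n$, given $\mathbf N_{\mathcal B}$, the total count in $\mathcal A_\infty$ is binomial with parameters $n_*$ and $\mu_\infty/\mu_*$. Given this total, the counts have the same law as under the Poisson product. The standard binomial–Poisson and Poisson–Poisson bounds therefore show that the two laws differ by at most

$$C\mu_\infty+C|n_*-n\mu_*|\sqrt{\mu_\infty/n}.$$

By (4.12), $E|n_*-n\mu_*|\le C\sqrt n\sum_A\sqrt{q_A}\le C\sqrt n$, uniformly in $x_0$. We can thus fix $x_0$ so large that

$$E\|L-L^*\|_1\le2\eta\quad\text{for all }n,\qquad\text{where }L^*=E_{\mu^n}(L\,|\,\mathbf N_{\mathcal B}).$$

It remains to approximate $L^*$. Let $P_\Xi$ be the conditional probability function of $\mathbf N_{\mathcal B}$ given $\Xi$, and put $\mathbf w=n^{-1/2}(N_B-n\mu_B)_{B\in\mathcal B}$. By (4.12), and by Lemma 5 with $\mathcal E$ the sure event,

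$$E|\mathbf w|^2\le C,\qquad E\|P_\Xi-P_\Xi(\cdot-\mathbf e_B)\|_1\le Cn^{-1/2},\quad B\in\mathcal B .$$

Take a cube that contains $\mathbf w$ with probability at least $1-\eta$, and divide it into cubes $I_1,\dots,I_s$ of side $\delta$. By the second bound, averaging $P_\Xi$ over the lattice points of each small cube changes it by at most $C\delta$ in expected $\ell^1$ norm.

By the local limit theorem for the multinomial law, the probability function of $\mathbf N_{\mathcal B}$ under $\mu^n$ is constant on each small cube up to a factor $1+O(\delta)+o(1)$. Moreover, $\mu^n\{\mathbf w\in I_t\}$ stays bounded away from 0. Both statements are uniform in $\Xi\in\mathbb B_n$. For small $\delta$ and large $n$, therefore, $L$ is within expected distance $4\eta$ of

$$I\{\Xi\in\mathbb B_n\}\sum_{t=1}^s\frac{P\{\mathbf w\in I_t\,|\,\Xi\}}{\mu^n\{\mathbf w\in I_t\}}\,I\{\mathbf w\in I_t\},$$

and the coefficients here are bounded.

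Under $\mu^n$, uniformly in $\Xi\in\mathbb B_n$, the vector $\mathbf w$ converges to a fixed nondegenerate normal law and has bounded exponential moments of every order. The functions $e^{\mathbf t\cdot\mathbf w}$ span a dense subspace of $L^1$ of that law. So, at a further cost of $\eta$, each indicator can be replaced by a fixed finite linear combination of them.

The measure $e^{\mathbf t\cdot\mathbf w}\mu^n$ is a bounded multiple of $h_{n,\Xi,v}^{\otimes n}$ with $v=\sum_Bt_BI_B$. Finally, $v$ can be made smooth and compactly supported, because a Hellinger bound gives

$$\|h_{n,\xi,v}^{\otimes n}-h_{n,\xi,\widetilde v}^{\otimes n}\|_1\le C\|v(Z)-\widetilde v(Z)\|+o(1)$$

uniformly in $\xi$. Since $\eta$ is arbitrary, the theorem follows. ∎

**Proof of Theorem 2.** By (4.4), for $h=h_{n,\xi,v}$ and uniformly in $\xi\in\mathbb B_n$,

$$\big(g_h(\mathbf x_j)-g(\mathbf x_j)\big)_{j=1}^l=\sum_{r=1}^p\xi_r\mathbf J_r+O(n^{-1/2}). \tag{4.14}$$

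Put $\mathbf T_n(\xi)=s_n(\mathbf R_n-\sum_{r\le p}\xi_r\mathbf J_r)$, and let $\phi$ be bounded and Lipschitz. By regularity and (4.14), the mean of $\phi(\mathbf T_n(\xi))-E\phi(\mathbf T)$ under $h_{n,\xi,v}^{\otimes n}$ tends to 0 uniformly in $\xi\in\mathbb B_n$, for each $v$. After integration over the design, this is a bounded symmetric function of the latent variables. Theorem 1 therefore gives

$$E\big|E[\phi(\mathbf T_n(\Xi))\,|\,\Xi]-E\phi(\mathbf T)\big|\to0 .$$

Thus $\mathbf T_n(\Xi)$ converges to $\mathbf T$ and is asymptotically independent of $\Xi$. Now

$$\mathbf R_n=s_n^{-1}\mathbf T_n(\Xi)+\sum_{r=m}^p\Xi_r\mathbf J_r .$$

If $m\alpha>1$, the sum is empty. If $m\alpha<1$, then $a_{n,m}$ times the sum converges in distribution to $Y_m^*\mathbf J_m$ by (2.3). All three assertions follow. ∎

**Proof of the Proposition.** Here $p=1$ and $\alpha_0>1/2$. By (2.4), both $\sqrt{f_\xi}$ and $\sqrt{f(\cdot-\xi)}$ equal $\sqrt f-\xi(\sqrt f)'+O(\xi^2)$ in $L^2(\mathbb R)$. Since $n\xi^4\to0$ uniformly on $\mathbb B_n$, the total variation distance between their $n$-fold products tends to 0 uniformly. Part (i) now follows from (3.1).

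For (ii), subtract $\xi_n$ from all responses. The errors then have density $h_n(\cdot+\xi_n)$. Its $n$-fold product is contiguous to $f^{\otimes n}$, so the $o_P(1)$ term stays negligible. Its squared Hellinger distance from $f$ is $O(1/n)$. Hence the two laws of the observations with $\mathbf X_i\in U_n$ are at squared Hellinger distance $O(P\{\mathbf X_1\in U_n\})\to0$. Since $g_{h_n}=g+\xi_n+O(n^{-1/2})$ by (4.14), regularity follows. ∎

**Proof of Theorem 3.** Now $\lambda<\infty$, and (1.3) gives, for fixed $t>0$,

$$\varphi(ty)=y^{\lambda\log(1/t)+o(1)}\varphi(y),\qquad y\to\infty. \tag{4.15}$$

We first transfer the upper bound to $f$. Put $\overline F(y)=P\{|Z|>y\}$ and $\psi(y)=y\varphi(y)$. Since $xV'(x)\ge3$ for large $x$, we have $P\{|a_j\varepsilon|>y\}\le a_j^2\psi(y)$ for large $y$. The Hoffmann-Jørgensen inequality for symmetric summands (Ledoux and Talagrand (1991, Proposition 6.7)) then gives

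$$\overline F(2s+y)\le4\overline F^2(s)+P\{\max_j|a_j\varepsilon_{-j}|>y\}\le4\overline F^2(s)+C\psi(y). \tag{4.16}$$

For fixed $t,t'>0$ we have $\overline F(ty)\psi(t'y)/\psi(y)\to0$. If $\lambda=0$, this follows from (4.15) and Chebyshev's inequality. If $\lambda>0$, it follows because all moments are finite.

Taking $s=y$ in (4.16) shows that $r(y)=\overline F(3y)/\psi(y)$ satisfies $r(y)\le C+o(1)\,r(y/3)$. So $r$ is bounded on $[1,\infty)$. Taking $s=\eta y$ now gives $\overline F((1+2\eta)y)\le C_\eta\psi(y)$ for every $\eta>0$. By unimodality, $f((1+3\eta)y)\le C_\eta\varphi(y)$. With (4.15), we conclude that

$$f\big((t+o(1))y\big)\le y^{\lambda\log(1/t)+o(1)}\varphi(y). \tag{4.17}$$

Choose $k\ge1$ with $|a_k|=\theta$, and $\delta>0$ with $3\delta<1-\lambda\log(1/\theta)$. Let $u=u_n\to\infty$ solve $n\varphi(u)=u^{\delta-1}$, and put

$$\mathcal E_n=\big\{\mathbf z:\ |z_i-u|\le3u^{1-\delta/2}\text{ and }|z_j-a_kz_i|\le2u^\delta\text{ for some }i\ne j\big\}.$$

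On $I_n=[u-u^{1-\delta/2},u]$ we have $\varphi\sim\varphi(u)$, so $nP\{\varepsilon\in I_n\}\sim u^{\delta/2}\to\infty$. With probability tending to 1, some $i\le n-k$ therefore has $\varepsilon_i\in I_n$.

The variable $|W_i|+|Z_{i+k}-a_k\varepsilon_i|$ is independent of $\varepsilon_i$. By Chebyshev's inequality, the probability that it exceeds $u^\delta$ for some such $i$ is $O(u^{\delta/2-2\delta})$. Outside this event, $|Z_i-u|\le2u^{1-\delta/2}$ and $|Z_{i+k}-a_kZ_i|\le u^\delta$. Hence $P\{\mathbf Z\in\mathcal E_n\}\to1$.

If $h\le C_0f$, a union bound and (4.17) give

$$h^{\otimes n}(\mathcal E_n)\le n^2\varphi^2(u)\,u^{1-\delta/2}\,u^\delta\,u^{\lambda\log(1/\theta)+o(1)}=u^{-1+5\delta/2+\lambda\log(1/\theta)+o(1)}\to0 .$$

Both arguments are unaffected by adding uniformly bounded quantities to the coordinates. They therefore apply to $(Y_1,\dots,Y_n)$ as well. Since $h_{n,\xi,v}\le Cf$, the assertions about the two estimators follow. ∎

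**Proof of the Corollary.** Sufficiency is Theorem 2. If $\lambda<\infty$, take the filter (2.1) with $M$ so large that $\lambda\log(1/\theta)<1$. Let $g=0$ and $G(z,\mathbf x)=z$, so that $m=1$, and let the design be uniform on $[0,1]$. By Lindeberg's theorem, the average of the responses in a window of length $n^{\alpha/2-1}$ around $1/2$ is regular with rate $n^{\alpha/4}$. Conclusion (ii) of Theorem 2 would make both this estimator and its modification in Theorem 3 consistent. That is impossible, because their difference tends to 1. ∎
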